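# Quasi-Polynomial Approximation Schemes for Multi Level Network Design with Transition Nodes on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Multi Level Network Design problem, customers are connected to a root by a tree built from $k$ cable technologies, and each customer prescribes the weakest technology it accepts. Gollowitzer, Gouveia and Ljubić added costs for the facilities at which the technology changes. They modeled the case $k=2$ as a Steiner arborescence problem with degree constraints on a split graph. We study the approximability of these problems on planar graphs, without assuming that the cable costs are proportional.

Our main result is a quasi-polynomial time $(1+\varepsilon)$-approximation for any number of technologies, provided that the cost of a facility is at most a polylogarithmic multiple of the cost of each incident cable. This includes the planar priority Steiner tree problem, for which the best published ratio we know of is logarithmic. When the degree constraints are removed, we obtain such a scheme for arbitrary facility costs and polylogarithmically many technologies. Neither restriction can be dropped unless NP has quasi-polynomial time algorithms.

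## 1 Introduction

Access networks combine cables of different quality, and a converting device is needed wherever one kind of cable feeds another. Gollowitzer, Gouveia and Ljubić [13] included these devices in the Two Level Network Design problem. They derived strong cut inequalities for the resulting problem, TLNDF, by splitting every node into one copy per technology. Their algorithm is exact, but has no useful worst-case bound on its running time.

Cables follow streets, so it is natural to ask what can be guaranteed on planar graphs. With one technology there is an approximation scheme [3]. With several, each technology has its own metric, and a cut that is cheap in one may be expensive in another. Node splitting does not resolve this: the split graph of a grid has arbitrarily large clique minors.

We prove three results for planar graphs.

- For any number of technologies, a feasible tree can be found in quasi-polynomial time whose excess cost is an $\varepsilon$-fraction of the cost of an optimal tree with a facility charged at both ends of every edge (Theorem 1). This is an approximation scheme if facilities cost at most polylogarithmically more than the incident cables.
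- Without degree constraints, the node-splitting model has such a scheme for arbitrary facility costs and polylogarithmic $k$ (Theorem 2).
- Both restrictions are needed, unless NP has quasi-polynomial time algorithms (Theorem 3).

The algorithms guess a separator, lay cable along it and recurse. The difficulty in Theorem 1 is that the optimal tree may cross the separator many times with better cable than the separator carries. We bound the damage by barriers that exist only in the analysis, and we steer the separator around the places where the damage would be large.

### 1.1 Problem Definition

**Definition 1 (MLNDF).** We are given a simple undirected graph $G=(V,E)$, a root $r$, and a nonempty set of customers $R\subseteq V\setminus\{r\}$ with levels $\ell(v)\in\{1,\dots,k\}$. Edges have cable costs $c^1_e\ge\dots\ge c^k_e\ge0$ and nodes have facility costs $f_v\ge 0$. We seek a subtree containing $r$ and $R$, with one technology on each edge, such that

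- (a) the technology index never decreases along a path from $r$, and
- (b) each customer $v$ is entered by a technology of index at most $\ell(v)$.

The root counts as entered by technology 1. A *transition node* is a node that is left by a technology other than the one entering it. We minimize the cable costs plus the facility costs of the transition nodes.

For $k=2$ this is TLNDF. For $f=0$ it is the *priority Steiner tree* problem. We call an instance *$\kappa$-bounded* if $f_v\le\kappa c^k_e$ for every edge $e$ and each end $v$ of $e$.

**Definition 2 (NS).** The split graph has nodes $(v,j)$ for $v\in V$ and $1\le j\le k$. Each edge $uv$ gives two opposite arcs of cost $c^j_{uv}$ between $(u,j)$ and $(v,j)$. For $j<j'$ there is an arc from $(v,j)$ to $(v,j')$ with a given cost $f_v^{jj'}\in[0,\infty]$. We seek a cheapest arc set in which every customer $v$ has a copy $(v,j)$, $j\le\ell(v)$, reachable from $(r,1)$.

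For $k=2$, NS is the arborescence model of [13] without its degree constraints. Different cables may thus pass through one node without a facility.

Cable costs may be infinite, all finite costs are integers, and we assume that a solution of finite cost exists. We write $n$ for the number of nodes and $N$ for the input length, and we let $0<\varepsilon<1$.

**Literature Review**

Hierarchical network design goes back to Current et al. [7]. Balakrishnan et al. [2] analyzed heuristics for two levels. For priority Steiner trees, Charikar et al. [4] obtained the ratio $\min\{O(\log|R|),k\rho\}$, where $\rho$ is the Steiner tree ratio. See [8, 12] for refinements and extensions. On planar graphs this gives $\min\{O(\log |R|),k+\varepsilon\}$ by [3], and we know of no better published bound. On general graphs there is an $\Omega(\log\log n)$ hardness result [6]. For related planar problems with length constraints, polylogarithmic bicriteria ratios are known [5, 15].

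Several of our tools are borrowed. Buying shortest-path separators and recursing is used by Friggstad and Mousavi [10]. Separators defined by a guessed part of the optimum appear in [1, 17, 19]. Lemma 1 is the fundamental cycle argument of Lipton and Tarjan [16]. Lemma 2 is a Euclidean-norm separator in the spirit of Gazit and Miller [11], proved with the exponential shifts of Miller et al. [18]. The harmonic bound in Section 3.2 is the argument of [4]. The main new ingredient is the construction in Sections 3.3 and 3.4.

## 2 Separators and Recursion

We attach a new node $r_0$ to $r$ by an edge of cost zero, and we triangulate the graph with edges of infinite cost. From now on $G$ and $n$ refer to this triangulation. Put $h=\lfloor\log_2n\rfloor+1$.

All forests are rooted. The edge from a node to its parent is its *pointer*, and the path from the node to its root is its *chain*. Suppose that $X\subseteq U\subsetneq V$ and that each node of $X$ is a root or points into $X\cup(V\setminus U)$, without cycles. We *complete* this forest by choosing a spanning tree in each component of $G-U$ and attaching $U\setminus X$ by breadth-first search. All ties are broken by a fixed rule.

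### 2.1 Separators Made of Chains

**Lemma 1.** *Consider a spanning tree of $G$, nonnegative node weights of total $\mu$, and an integer $p\ge2$. There are at most $p-1$ faces such that deleting, for each of them, the smallest subtree containing its corners leaves components of weight at most $\mu/p$. For a spanning forest with at most $h$ trees, deleting at most $3p+2h$ chains achieves the same bound.*

*Proof.* The non-tree edges form a spanning tree of the dual graph. Move the weight of each node to an incident face, and root the dual tree. Repeatedly select a lowest face whose remaining subtree weighs more than $\mu/p$, and cut this subtree off. Fewer than $p$ faces are selected. Without them, every component of the dual tree weighs at most $\mu/p$.

Let $e$ be a non-tree edge of a selected face. Its fundamental cycle is deleted, and the two sides of this cycle are the two components of the dual tree minus $e$. Hence the faces incident with one remaining component of $G$ lie in one remaining component of the dual tree.

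For a forest, join its trees by at most $h-1$ edges. Every path of the resulting tree is covered by the chains of its ends and of the ends of the added edges. □

**Lemma 2.** *Let the trees of a spanning forest have weights $p_i\ge0$, let $\sigma^2=\sum_ip_i^2$, and let $\emptyset\ne U\subseteq V$. Give each chain the weight of its tree. There is a family of chains, at most ten per tree, of total weight at most $80\sigma\ln(2n)$, whose union $Z$ induces a connected subgraph, and such that each component of $G-Z$ contains at most $|U|/2$ nodes of $U$.*

*Proof.* If $\sigma=0$, use the statement for unit weights. Otherwise contract the trees, give the edge between adjacent trees $i,i'$ the length $p_i+p_{i'}$, and let $D$ be the resulting distance. Draw independent exponential variables $\xi_j$ of rate $\beta=1/(8\sigma)$. Assign tree $i$ to the index $j$ with the largest score $\xi_j-D(i,j)$.

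If $i$ is assigned to $j$, then so is every tree on a shortest path between them, and $D(i,j)\le\xi_j$. The trees assigned to one index therefore form a connected *cluster*. With probability at least $1/2$, all clusters have radius at most $8\sigma\ln(2n)$.

Suppose that a face meets three clusters, and let $i$ be the heaviest of its three trees. The other two are within distance $2p_i$ of $i$, so the three highest scores at $i$ differ by at most $4p_i$. Condition on the third highest score and on the indices of the two highest. By memorylessness, this event has probability at most $(4\beta p_i)^2$. These bounds sum to $1/4$. We can thus fix an outcome in which the radius bound holds and no face meets three clusters.

Every face now contains zero or two edges between two given clusters. Face boundaries generate the cycle space, so every cycle contains an even number of such edges. A cycle in the adjacency graph of the clusters would yield a cycle of $G$ with exactly one. Hence this adjacency graph is a tree.

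Extend the forest to a spanning tree, using shortest-path trees inside the clusters and one edge for each adjacent pair of clusters. Apply Lemma 1 with $p=2$ and unit weights on $U$. The selected face meets at most two clusters. Its subtree is covered by at most five paths to cluster centers, starting at its three corners and at the two ends of the joining edge. Each path visits trees of total weight at most $8\sigma\ln(2n)$, and is covered by two chains in each of them. These chains form the required family. □

**Lemma 3.** *Let a forest have total length at most $L$, and let $p\ge1$ be an integer. There is a set of at most $p$ non-root nodes, called a $p$-net, such that every chain reaches the set or its root within length $L/p$.*

*Proof.* Proceed bottom-up. Select $u$ if some path that ascends through unselected nodes to $u$, and then takes the pointer of $u$, is longer than $L/p$. These paths are edge-disjoint for different selected nodes. □

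### 2.2 The Recursion

Both algorithms work with *tasks*, defined in Sections 3 and 4. A task has a region $U\subseteq V\setminus\{r_0\}$ and solutions whose feasibility and value can be evaluated in polynomial time. Certain solutions $x$ of finite value are called *strong* and have a finite *size* $\|x\|$.

A *splitting* consists of three things:

- a connected set $Z$ such that each component $U_j$ of $G[U\setminus Z]$ has at most $|U|/2$ nodes;
- a task on each $U_j$;
- a polynomial time rule for combining solutions of these tasks.

The splitting is *$\eta$-good* for $x$ if the subtasks have strong solutions $x_j$ with $\sum_j\|x_j\|\le(1+\eta)\|x\|$, and if any solutions $y_j$ of finite value combine to a solution of value at most

$$\operatorname{val}(x)+\eta\|x\|+\sum_j\big(\operatorname{val}(y_j)-\operatorname{val}(x_j)\big).\tag{1}$$

**Lemma 4.** *Suppose that, whenever $G-U$ has at most $h$ components, we can list $M$ splittings in time $MN^{O(1)}$, among which there is an $\eta$-good one for each strong solution. Then, for a task on $V\setminus\{r_0\}$, time $(nM)^hN^{O(1)}$ suffices to find a solution of value at most $\operatorname{val}(x)+((1+\eta)^h-1)\|x\|$ for every strong solution $x$.*

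*Proof.* Try every listed splitting, solve its subtasks recursively, and keep the best feasible combination. There are at most $h$ levels of recursion. Since $Z$ is connected, each level adds at most one component to $G-U$, so the hypothesis always applies. By induction and (1), the error with $d$ levels remaining is at most
$$\eta\|x\|+((1+\eta)^{d-1}-1)(1+\eta)\|x\|=((1+\eta)^d-1)\|x\|.\qquad\square$$

## 3 Trees with Any Number of Technologies

**Theorem 1.** *For planar MLNDF instances with finite facility costs, a deterministic algorithm with running time $N^{(\log n/\varepsilon)^{O(1)}}$ finds a feasible tree of cost at most*
$$(1+\varepsilon)\operatorname{cost}(T^*)+\varepsilon\sum_{uv\in T^*}(f_u+f_v)$$
*for every feasible tree $T^*$. In particular, $\kappa$-bounded planar instances have a $(1+\varepsilon)$-approximation in time $N^{((1+\kappa)\log n/\varepsilon)^{O(1)}}$. The exponents do not depend on $k$.*

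To prove this result, we need a class of tasks that is closed under splitting.

### 3.1 Tasks

A task on $U$ has costs $c_e^j\in[0,\infty]$ on the edges meeting $U$, not necessarily monotone in $j$, and finite facility costs on $U$. It also has an ordered list of *items*. Each item $a$ has a node and a level $\ell(a)$, and levels are nondecreasing along the list. Several items may share a node. Items in $U$ are *requests* and have penalties $\pi(a)\in[0,\infty]$. The other items are *supplies*. Connections and distances refer to paths whose nodes, except possibly the last, lie in $U$.

A *design* $x$ assigns a technology to some of the edges. Its cost is its cable cost plus $f_v$ for each $v\in U$ at which different technologies meet.

A *solution* is a design with a set of *dropped* requests, such that every other request $a$ is joined to an earlier item by technologies at most $\ell(a)$. Its value is its cost plus the penalties of the dropped requests. A solution of finite value is *strong* if the earlier item can always be chosen to be a supply. The size of a design, or of a solution, is
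$$\|x\|=\sum_{e\text{ used}}\big(c_e^{x(e)}+f(e\cap U)\big).$$

The *merge* $x\wedge y$ gives each edge the smallest technology that $x$ or $y$ assigns to it. Clearly
$$\operatorname{cost}(x\wedge y)\le\operatorname{cost}(x)+\|y\|,\qquad\|x\wedge y\|\le\|x\|+\|y\|.\tag{2}$$

The *$\ell$-length* of an edge $e$ is $\min_{j\le\ell}c^j_e+f(e\cap U)$. It is nonincreasing in $\ell$. To *lay* a path at level $\ell$ is to install the minimizing technologies on it. The size of this design is the $\ell$-length of the path.

**Lemma 5.** *Let $t\ge h$ be a power of two, and let $G-U$ have at most $h$ components. One can list $(Nt)^{O(t^7)}$ splittings such that, for each strong solution, one of them is $O(\log^{5/2}n/\sqrt t)$-good.*

We prove Lemma 5 in Sections 3.2–3.5, for a fixed strong solution $x$.

### 3.2 Centers, Blocks and Zones

Process the undropped requests in order. For each, follow its path to an earlier supply, and stop on meeting a previous path. This produces a forest $T$ whose roots lie outside $U$. The request that added a node of $U$ to $T$ is the *owner* of that node. Deleting edges increases neither value nor size, so we may assume that $x$ uses only the edges of $T$.

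Let $L$ be the least power of two that is at least $\|x\|$, with $L=0$ if $\|x\|=0$. Put
$$s=t^7,\qquad\delta=L/s,\qquad\Lambda=(3+2\ln n)L.$$

Measure each edge of $T$ by its contribution to $\|x\|$, and take an $s$-net. Its nodes are the *centers*. A node of $U$ that is the parent of a center, but not itself a center, is an *anchor*.

For each center and each anchor, create a request with infinite penalty and with the level of its owner. Insert it immediately before the owner. New requests with the same owner are ordered from the root downwards.

Call the new requests and the undropped old ones *active*. Owners never become later along a chain. Hence the following holds.

> (P) The $T$-chain of an active request $a$ uses technologies at most $\ell(a)$ and ends at an earlier supply. The centers and anchors on it come no later than $a$ in the list.

An active request that is not the request of a center is *ordinary*. Its *route* is its $T$-chain up to the first center or the first node outside $U$. The route of $a$ has $\ell(a)$-length at most $\delta$ and ends at an earlier item.

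**Masses.** For every old request $a$, let $r_a$ be its $\ell(a)$-distance to the nearest earlier item in the extended list. Give each active old request the *mass* $r_a\le\delta$, and each anchor the mass $\delta$. Other items have mass zero.

The total mass is at most $\Lambda$. To see this, take any $j$ active old requests. Walk around each subtree of $T$ that hangs from an edge leaving $U$, starting at its supply. The first visits to the chosen requests delimit $j$ segments of total length at most $2L$. By (P), the length of each segment bounds $r_a$ for the later of its two ends. So the $j$-th largest $r_a$ is at most $2L/j$. At most $n$ of these values are nonzero, and they sum to at most $2L(1+\ln n)$. The anchors add at most $L$.

Cut the list into at most $t$ consecutive *blocks* of mass at most $2\Lambda/t$, closing a block as soon as its mass exceeds $\Lambda/t$. Let $\ell_m$ be the level of the last item in block $m$.

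**Zones.** Start with $X_0=\emptyset$. Let $A_m$ consist of $X_{m-1}$ and the centers and supplies of blocks $1,\dots,m$. Define
$$V_m=\{v\in U\setminus X_{m-1}: v\text{ has }\ell_m\text{-distance at most }\delta\text{ to }A_m\},\qquad X_m=X_{m-1}\cup V_m.$$
Let $X$ be the union of the zones $V_m$. The nodes of $V_m\setminus A_m$ receive the pointers of a shortest-path forest towards $A_m$. Together these pointers form a forest $\Phi$. The $\Phi$-chain of a node of $X_m$ ends at a center or supply of a block at most $m$. Its nodes in $U$ lie in $X_m$, and its $\ell_m$-length is at most $t\delta$.

The *rank* of a node of $T$ in $U$ is the first block containing an active request whose $T$-chain includes that node. Ranks do not increase along $T$-pointers. By (P) and the net property, **a node of rank $m$ lies in $X_m$**.

A separator will be laid at level $\ell_m$ inside $V_m$. It can then serve every request of a later block whose route meets it there. Only the requests of block $m$ itself cause trouble.

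### 3.3 Barriers

Let $I=4\log_2t$. For $1\le i\le I$, put $\rho_i=L/(t2^i)\ge\delta$, and fix a $t2^i$-net of $T$.

Fix a block $m$. Let $S_m$ consist of $V\setminus U$ and the nodes of rank less than $m$. Define pointers on $X_m$ as follows.

- Nodes of $S_m\cap U$, and nodes of $V_m$ of rank $m$, take their $T$-pointers.
- All other nodes take their $\Phi$-pointers.

The roots of $\Phi$ in $X_m$ fall under the first rule, so all these pointers exist. Following them, we pass through the following parts in order, any of which may be empty:

1. a $\Phi$-path in $V_m$;
2. a $T$-path in $V_m$;
3. a $\Phi$-path in $X_{m-1}\setminus S_m$;
4. a $T$-path in $S_m$.

There are therefore no cycles. The completed forest $\Theta_m$ has at most $h$ trees.

For each scale $i$, apply Lemma 1 to $\Theta_m$, with $p=2^i$ and the masses of block $m$ as weights. Let the *barrier* $K_{m,i}$ be the union of $S_m$ and the selected chains. Each component of $G-K_{m,i}$ holds mass at most $2\Lambda/(t2^i)$ from block $m$.

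**Walls.** If a selected chain has a nonempty part 3, call the whole $\Phi$-chain of the first node of that part a *wall* of block $m$. Lay it at level $\ell_{m-1}$. Over all blocks and scales there are at most $t\sum_i(3\cdot2^i+2h)=O(t^5)$ walls, each of size at most $t\delta$. Let $x'$ be the merge of $x$ with all walls. By (2),
$$\operatorname{cost}(x')\le\operatorname{cost}(x)+O(L/t),\qquad\|x'\|\le\|x\|+O(L/t).\tag{3}$$

Let $a$ be an ordinary request of block $m$. Follow its route up to the first node that lies in $S_m$ or on a wall of block $m$. The nodes before that one are *exposed* for $a$. If there is no such node, the whole route is exposed.

The *modified route* of $a$ continues along the old route if that node lies in $S_m$, and along the wall otherwise. It uses technologies at most $\ell(a)$ in $x'$ and ends at an earlier center or supply. All its nodes in $U$ lie in $X_m$, and all its nodes in $V_m$ are exposed.

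**Lemma 6.** *For any path in $V_m\setminus K_{m,i}$, the ordinary requests of block $m$ with an exposed node on that path have total mass at most $2\Lambda/(t2^i)$.*

*Proof.* Suppose that the route of such a request $a$ reaches a node $u\in K_{m,i}$. If $u\in S_m$, no node from $u$ onwards is exposed. Otherwise $u$ has rank $m$ and lies on a selected chain. If $u\in X_{m-1}$, it lies on a wall, with the same conclusion. If $u\in V_m$, its $\Theta_m$-pointer is its $T$-pointer, so the next node of the route is again in $K_{m,i}$.

Thus the exposed part of a route never leaves the barrier after entering it. Every exposed node outside $K_{m,i}$ lies in the same component of $G-K_{m,i}$ as $a$. The given path lies in a single component. □

**Hubs.** The set $H_{m,i}$ of *hubs of scale $i$* consists of the nodes of the $t2^i$-net in $V_m$, and of the last nodes of parts 1 and 2 of every chain selected for $(m,i)$.

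Part 1 has $\ell_m$-length at most $\delta$. Along part 2, a net node or the last node is reached within $\ell_m$-length $\rho_i$. Therefore
$$\text{every node of }K_{m,i}\cap V_m\text{ has }\ell_m\text{-distance at most }\rho_i\text{ to }H_{m,i}\text{ in }G[V_m].\tag{4}$$
Over all blocks, there are $O(th2^i)$ hubs of scale $i$.

### 3.4 The Separator

Put $Y_{m,0}=\emptyset$. Let $Y_{m,i}$ be the set of nodes at $\ell_m$-distance at most $\rho_i$ from $H_{m,i}\cup Y_{m,i-1}$ in $G[V_m]$. By (4), it contains $K_{m,i}\cap V_m$.

We define a last forest $\Psi$. On the ring $Y_{m,i}\setminus Y_{m,i-1}$, use a shortest-path forest towards $H_{m,i}\cup Y_{m,i-1}$, in which the hubs of scale $i$ are roots. On $V_m\setminus Y_{m,I}$, keep $\Phi$. Complete the result. Its roots are hubs, centers, and at most $h$ nodes outside $U$, so $\Psi$ has $O(t^7)$ trees.

The *price* of a $\Psi$-chain is the sum of:

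- the $\ell_m$-lengths of the pointers of its nodes in $V_m$, over all $m$;
- the masses of the ordinary requests of block $m$ that have an exposed node on its part in $V_m$, over all $m$;
- the additional amount $t\delta$.

A chain has at most one piece in each set $V_m\setminus Y_{m,I}$. By Lemma 6, this piece contributes at most $\delta+2\Lambda/t^5$. All these pieces, with the additional amount, contribute $O(\Lambda/t^4)$.

A chain that enters some $Y_{m,I}$ stays there and descends through the rings to a hub. Its piece in ring $j$ has length at most $\rho_j$ and accounts for mass at most $4\Lambda/(t2^j)$. For $j>1$ the mass bound is Lemma 6 at scale $j-1$, and for $j=1$ it is the mass of the whole block. If the chain ends in ring $i$, the rings contribute $O(\Lambda/(t2^i))$.

Give each tree of $\Psi$ the largest price of its chains as its weight. Then
$$\sigma^2=O\Big(t^7\cdot\frac{\Lambda^2}{t^8}+\sum_{i=1}^Ith2^i\cdot\frac{\Lambda^2}{t^24^i}\Big)=O\Big(\frac{h\Lambda^2}{t}\Big).$$
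Lemma 2 gives a connected union $Z$ of $O(t^7)$ chains that halves $U$. Their total price is
$$O(\sigma\log n)=O\big(L\log^{5/2}n/\sqrt t\big).\tag{5}$$

An ordinary request of block $m$ is *in conflict* if its modified route meets $Z\cap U$ and the first such node lies in $V_m$. That node is exposed, so the mass of the request is included in (5).

### 3.5 The Subtasks

We modify the task in four steps. The first two lay a design $q$.

1. For each $m$ and each $v\in Z\cap V_m$, lay the $\Psi$-pointer of $v$ at level $\ell_m$. If $v$ is a root of $\Psi$, lay its $\Phi$-chain instead. Add an item of level $\ell_m$ at $v$, placed at the end of block $m$.

2. For each anchor $a$ in conflict, let $z$ be the first node of $Z$ on its modified route. Add an item of level $\ell(a)$ at $z$, immediately before $a$. Lay a shortest path at that level from $z$ to an earlier item. The rest of the old route shows that its size is at most $\delta$.

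3. Buy the $T$-pointer of each center with its technology in $x'$, and set the cost of that cable to zero. Call a center or anchor $v$ *open* if different technologies meet there in $x'$, and in that case pay $f_v$. Otherwise call it *closed*, and give infinite cost on its edges to all technologies except the one that $x'$ uses there. In both cases set $f_v=0$. Let $B$ be the amount paid in this step.

4. Give infinite cost to all cables at nodes of $(Z\cap U)\setminus X$. Replace the penalty of each old request $a$ by $\min\{\pi(a),r_a\}$. Drop each old request on $Z$ that has no earlier item at its node. Let $B'$ be the sum of the new penalties of these requests.

Each component $U_j$ of $G[U\setminus Z]$ inherits the modified costs, list and penalties. Items on $Z$ become supplies.

**Strong solutions of the subtasks.** Let $x_j$ be the restriction of $x'$ to the edges meeting $U_j$. It drops the old requests that $x$ drops and the old requests in conflict. It uses no forbidden cable, because the edges of $x'$ have their ends in $X\cup(V\setminus U)$.

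Consider an ordinary request $a$ of block $m$ that lies in $U_j$ and is not dropped. If its modified route avoids $Z\cap U$, it ends at an earlier supply or at an earlier center in $U_j$. Otherwise, let $z$ be its first node in $Z$. If $z\in X_{m-1}$, step 1 put an earlier supply there. If $z\in V_m$, then $a$ is an anchor in conflict, and step 2 put an earlier supply there.

A center in $U_j$ is joined by its pointer to an earlier center, anchor or supply. Centers and anchors are never dropped. Induction along the list shows that $x_j$ is strong.

The subtasks have disjoint edge sets, so $\sum_j\|x_j\|\le\|x'\|$. The terms of $B$ are terms of $\operatorname{cost}(x')$ that the subtasks no longer charge. Hence, by (3),
$$\sum_j\operatorname{val}(x_j)+B+B'\le\operatorname{val}(x)+O(L/t)+\sum_{a\text{ old, in conflict}}r_a.\tag{6}$$

**Combining solutions.** Given solutions $y_j$ of finite value, merge them with $q$ and the cables bought in step 3. Let $v\in U$ be a node at which different technologies meet in the merge. There are three possibilities:

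- $v$ is an end of an edge of $q$, and $f_v$ is included in $\|q\|$;
- $v$ is open, and $f_v$ is included in $B$;
- $v$ lies in some $U_j$, and $y_j$ already pays $f_v$.

Next, for every dropped request $a$ with $r_a<\pi(a)$, lay the path defining $r_a$ and cease to drop $a$. By (2), this costs at most its new penalty. The final value is at most
$$\sum_j\operatorname{val}(y_j)+B+B'+\|q\|.\tag{7}$$

Every undropped item in $U$ is now joined, at its level, to an earlier item. Inside $U_j$ this is done by $y_j$. The items of steps 1 and 2 are joined by $q$, and the centers on $Z$ by step 3. An anchor on $Z$ has an earlier item at its own node. Old requests on $Z$ are handled by step 4.

No new item is dropped. By following these connections, each undropped old request therefore reaches an earlier old item. The result is a solution of the original task.

The sum of $\|q\|$ and the last term of (6) is at most the price (5). Since $L\le2\|x\|$, inequalities (3), (6) and (7) show that the splitting is $O(\log^{5/2}n/\sqrt t)$-good.

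**Enumeration.** The splitting is determined by the following data:

- $L$ and the block boundaries;
- the centers, with their pointers and the technologies of these pointers;
- the levels, list positions and open or closed states of centers and anchors;
- the hubs and their scales;
- the first nodes of the chains of $Z$;
- the pairs $(a,z)$ of step 2.

These are $O(t^7)$ numbers. Each has $(Nt)^{O(1)}$ possible values, since a splitting adds at most $4n$ items to the list. The zones, $\Phi$, $\Psi$, $Z$, $q$ and the values $r_a$ can be computed from them. The algorithm needs neither $T$, nor the barriers, nor the walls, nor the set of old requests in conflict. We list all choices and discard those that do not define a splitting. This proves Lemma 5. □

### 3.6 Proof of Theorem 1

Take $U=V\setminus\{r_0\}$. The list consists of $r_0$ and $r$ at level 1, followed by the customers in order of level. All penalties are infinite. Adding the edge $r_0r$ with technology 1 to $T^*$ gives a strong solution $x$ of the same cost, with
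$$\|x\|\le2\Big(\operatorname{cost}(T^*)+\sum_{uv\in T^*}(f_u+f_v)\Big).$$
Choose $t=\Theta(\log^7n/\varepsilon^2)$ so that Lemma 5 gives $\eta\le\varepsilon/(4h)$. Lemma 4 returns a design $y$ of cost at most $\operatorname{cost}(T^*)+\varepsilon\|x\|/2$, within the stated time.

It remains to extract a tree. For $j=1,\dots,k$, grow a tree from $r_0$ as far as possible along edges with $y(e)\le j$, and give the edges added in round $j$ technology $j$. Conditions (a) and (b) hold. By monotonicity, no cable becomes more expensive.

Suppose that $v$ is reached in round $j$ and gains a child in a later round. In $y$, the entering edge of $v$ has technology at most $j$, and the edge to the child has technology greater than $j$. So $y$ already pays $f_v$. Deleting $r_0$ gives the required tree.

For a $\kappa$-bounded instance, $\sum_{uv\in T^*}(f_u+f_v)\le2\kappa\operatorname{cost}(T^*)$, and we rescale $\varepsilon$. □

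## 4 The Node-Splitting Model

In NS, facilities may be too expensive to open along a separator. Instead, we lay the weaker cables in parallel.

**Theorem 2.** *On planar graphs, NS with arbitrary facility costs has a deterministic $(1+\varepsilon)$-approximation in time $N^{O(k^4\log^5n/\varepsilon^2)}$.*

*Proof.* A task is now a region $U$ with an ordered list of nodes of the split graph, again called items. A solution is a set of arcs with heads over $U$ that meets two conditions. Each item over $U$ is reachable from an earlier item, and each customer in $U$ has an acceptable copy reachable from some item. All solutions of finite cost are strong, and size and value both equal cost. Initially the only item is $(r_0,1)$.

Fix a solution $x$. Extract a branching $T$ as in Section 3.2, processing first the items over $U$ and then the customers. Order the nodes of $T$ over $U$ within the list as follows. Those added for an item go immediately before it, and those added for customers go at the end, in both cases from the root downwards. Every node then comes after its parent.

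Define $L$ as before, and let $\delta=L/s$ for an integer $s\ge h$. Let $C$ be the projection to $G$ of an $s$-net of $T$. Put $X_0=\emptyset$. For $j=1,\dots,k$, obtain $X_j$ by adding all nodes of $U$ within $c^j$-distance $\delta$ of $X_{j-1}\cup C\cup(V\setminus U)$. Attach the added nodes by shortest-path pointers, with the nodes of $C$ as roots.

The ancestors of a node $(v,j)$ of $T$ lie in layers at most $j$, and cable costs are monotone. Hence $v\in X_j$ whenever $v\in U$.

The completed forest has at most $s+h$ trees. Lemma 2 with unit weights gives a separator $Z$ of $O(\sqrt s\log n)$ chains. The part of a chain in $X_j$ is a path of $c^j$-length at most $k\delta$. Call its copy in layer $j$ a *segment*, and buy its arcs in both directions. The total cost is $O(k^2L\log n/\sqrt s)$. Every node of $T$ over $Z\cap U$ lies in a segment.

For each segment that meets $T$, let $p$ be its first node of $T$ in the order above. Buy the arc of $T$ entering $p$. Insert all nodes of the segment as items at the position of $p$. If the parent of $p$ lies over $U\setminus Z$, insert it as an item at its own position. Otherwise the parent is already an earlier item.

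Let $x_j$ consist of the arcs of $T$ with heads over $U_j$. Going up from a node of $T$ over $U_j$, the first node not over $U_j$ is an earlier item. So $x_j$ solves the subtask on $U_j$.

Conversely, take any solutions of the subtasks together with the bought arcs. Each item over $U$ is reachable from an earlier item, and hence from an earlier original item if it is itself original. The customers on $Z$ are served by the segments. The bought arcs of $T$ have their heads over $Z$, so they belong to no $x_j$. The splitting is therefore $O(k^2\log n/\sqrt s)$-good.

Take $s=\Theta(k^4\log^4n/\varepsilon^2)$, so that $\eta\le\varepsilon/(2h)$. The splitting is determined by $L$, $C$, the chains, and the entering arcs with their list positions. There are $N^{O(s)}$ choices, and Lemma 4 completes the proof. □

For $k=2$ and any facility costs, Theorem 2 yields a network of cost at most $1+\varepsilon$ times the TLNDF optimum. This network may violate the degree constraints.

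## 5 Limits of the Two Schemes

**Theorem 3.** *Unless NP has quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves either of the following:*

*i) for a fixed $\gamma>0$, the ratio $\sqrt\kappa$ on $\kappa$-bounded planar TLNDF instances with $\kappa=n^\gamma$;*

*ii) a constant ratio for NS with unbounded $k$, even if $G$ is a star.*

*Proof.* i) Let $H$ be a connected planar graph with $p$ nodes, and let $A_1,A_2$ be disjoint nonempty node sets. It is NP-hard to decide whether $A_1$ and $A_2$ lie in two disjoint connected subgraphs [14]. If they do, the subgraphs can be grown to partition $H$, and some edge then joins them.

We build one instance for each edge of $H$. Subdivide this edge by the root $r$. The nodes of $A_1$ are customers of level 1. Attach a new leaf to each node of $A_2$, as a customer of level 2. Attach further non-customer leaves to nodes of $H$ until $n^{\gamma/2}>4p$.

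Let $M=\lfloor n^\gamma\rfloor$. Edges to new leaves have $c^1=M$ and $c^2=1$, and all other cable costs are 1. Set $f_r=0$ and $f_v=M$ for $v\ne r$.

For a yes-instance, the right choice of edge gives cost at most $2p$. Conversely, a tree of cost less than $M$ has no transition node other than $r$, and it uses technology 2 on all edges to new leaves. Its two branches at $r$ then contain $A_1$ and $A_2$, respectively. Since $2p\sqrt\kappa<M$, the assumed algorithm would decide the problem.

ii) Take a set cover instance with elements $2,\dots,k$. The star has center $r$ and one leaf for each set and each element. The edge to a set has $c^1=1$ and all other costs zero. Element $j$ is a customer of level $j$. Its edge has infinite cost for technologies below $j$ and cost zero otherwise. At a set $S$, the transition from 1 to $j$ is free if $j\in S$. All other transitions have infinite cost.

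Element $j$ is served exactly when technology 1 reaches a set containing it. The optimum is therefore the size of a minimum set cover, and the claim follows from [9]. □

## 6 Conclusions

On planar graphs, multi level network design has a quasi-polynomial approximation scheme for any number of technologies. The scheme accommodates transition nodes and the exact tree topology when facility costs are polylogarithmically bounded relative to the incident cables. With arbitrary facility costs and few technologies, the obstacle to approximation lies in the degree constraints: the split graph model without them has a scheme, although its graph is far from planar.

The exponents are much too large for computation. It remains open whether a polynomial time scheme exists, even for two technologies with free transitions and non-proportional costs.
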